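# A Sharp Complexity Threshold at the Bethe Weight for Marginal MAP on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational algorithms for marginal MAP give up global optimality and look for a fixed point instead. They form a family indexed by a weight $\rho$ on the edges between sum and max nodes, with the Bethe approximation at $\rho=1$ and EM at $\rho=\infty$. We determine the complexity of their decodable fixed points on trees with a bounded number of states, at every fixed weight. For $\rho<1$, it is NP-hard to decide whether one exists. For $\rho=1$, finding one is PLS-complete, even on hidden Markov chains with arbitrarily weak couplings. For every $\rho>1$, including EM, an exact fixed point that is also nearly globally optimal can be found in polynomial time, provided distinct max configurations have distinct weight functions. The last result comes from a new approximation scheme for bounded treewidth, whose error against each competing solution is proportional to a posterior-weighted distance from that solution.

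## 1 INTRODUCTION

On a tree, sum-product and max-product belief propagation (BP) reach their fixed points in two passes, and these fixed points are exact. Much of the theory of approximate inference rests on this fact. Marginal MAP, which sums over some variables and maximizes over the others, has no such base case, since it is NP-hard already on a hidden Markov chain (de Campos, 2011).

Liu and Ihler (2011, 2013) developed variational algorithms for this problem. They introduced mixed message passing and proved that, under suitable conditions, its fixed points decode to local optima. Their algorithms depend on a weight $\rho$ on the edges joining sum nodes to max nodes. Small weights favor a concave objective, large weights favor integral solutions, and EM is the limit $\rho\to\infty$. They observed that the Bethe value $\rho=1$ balances the two effects well.

These guarantees apply once a fixed point has been found. We ask whether one can be found efficiently on a tree, by any algorithm. The answer changes exactly at the Bethe weight.

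| Weight | Meaning of a solution | Complexity |
|---|---|---|
| $\rho<1$ | local optimum with a margin | existence is NP-hard |
| $\rho=1$ | local optimum | PLS-complete |
| $1<\rho\le\infty$ | local optimum up to a divergence between posteriors | polynomial time |

The last row is the most difficult. The slack provided by $\rho>1$ can be exponentially small, and it changes with the configuration, so an ordinary approximation scheme does not give a fixed point. We construct a scheme whose error follows this slack at all scales at once. It strengthens the fully polynomial scheme of de Campos (2011) for positive models of bounded treewidth. Its analysis uses a geometric property of posteriors: a sequence of small changes to the max variables stays close to its starting point, however long the sequence is.

## 2 BACKGROUND

### 2.1 MARGINAL MAP

Let $A$ and $B$ be the sets of sum and max variables. We write $a,b$ for configurations of $A$ and $x,y$ for configurations of $B$. A model is a product of $n$ factors, each given as a table of positive rationals, with total bit length $N$. Define

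$$w(a,x)=\prod_{\alpha}\psi_\alpha(a,x),\qquad Z(x)=\sum_a w(a,x),\qquad Q(x)=\log Z(x),\qquad p_x(a)=\frac{w(a,x)}{Z(x)}.$$

Marginal MAP is the problem of maximizing $Q$.

In a *tree model*, the factors are indexed by the nodes and edges of a tree $G$ on $A\cup B$. We write $G_A$ and $G_B$ for the induced forests, $E_A$ for the edges of $G_A$, and $\partial_{AB}$ for the edges between $A$ and $B$. A *block* is a connected component of $G_B$. A *hidden Markov chain* is a tree model in which $G_A$ is a path and each sum node has one max neighbor, which is a leaf.

### 2.2 MIXED MESSAGE PASSING

Let $\theta=\log\psi$. With a common weight $\rho$ on $\partial_{AB}$, the truncated free energy of Liu and Ihler (2011) is

$$F_\rho(\tau)=\langle\theta,\tau\rangle+\sum_{i\in A}H_i(\tau)-\sum_{(ij)\in E_A}I_{ij}(\tau)-\rho\sum_{(ij)\in\partial_{AB}}I_{ij}(\tau).\tag{1}$$

Here $\tau$ ranges over locally consistent marginals, $H_i$ is an entropy and $I_{ij}$ a mutual information.

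Set $\rho_{ij}=\rho$ on $\partial_{AB}$ and $\rho_{ij}=1$ elsewhere, and let $m_{\sim i}$ be the product of the messages entering $i$. The fixed point equations of their algorithm are

$$\begin{aligned}
i\in A:&\quad m_{i\to j}\propto\Big[\sum_{a_i}\psi_i m_{\sim i}\,(\psi_{ij}/m_{j\to i})^{1/\rho_{ij}}\Big]^{\rho_{ij}},\\
i,j\in B:&\quad m_{i\to j}\propto\max_{x_i}\ \psi_i m_{\sim i}\,\psi_{ij}/m_{j\to i},\\
i\in B,\ j\in A:&\quad m_{i\to j}\propto\Big[\sum_{x_i\in\arg\max\psi_i m_{\sim i}}(\psi_{ij}/m_{j\to i})^{1/\rho}\Big]^{\rho}.
\end{aligned}\tag{2}$$

A fixed point *decodes to* $x$ if $x_j$ is the unique maximizer of $\psi_jm_{\sim j}$ for every $j\in B$. We study decodable fixed points. The local optimality theorem of Liu and Ihler (2011, Theorem 5.4) also assumes unique maximizers.

### 2.3 COMPLEXITY RESULTS

Park and Darwiche (2004) proved that marginal MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete and proposed local search for it. De Campos (2011, 2020) proved NP-hardness on trees with a bounded number of states. The 2011 paper also gives a fully polynomial approximation scheme (FPTAS) for bounded treewidth and cardinality, by propagating and pruning lists of messages; see also Mauá and de Campos (2012). These results concern the global optimum.

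The class PLS contains the local search problems in which an initial solution, the objective, and an improving neighbor (if there is one) are computable in polynomial time. We use the PLS-complete problem FLIP of Johnson et al. (1988): given a Boolean circuit computing an integer $C(u)$ in binary, find an input $u$ such that no single bit flip increases $C$.

Orlin et al. (2004) compute approximate local optima by scaling. Caragiannis et al. (2011) compute approximate equilibria of congestion games by working from large scales to small ones, an idea we also use. We know of no earlier polynomial algorithm for exact fixed points of (2) or of EM on trees, and no earlier hardness result for local optima of marginal MAP on trees.

## 3 FIXED POINTS AND STABILITY

We first describe fixed points without messages. For each factor let

$$g^{xy}_\alpha(a)=\log\psi_\alpha(a,y)-\log\psi_\alpha(a,x),$$

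so that $p_y\propto p_x\exp(\sum_\alpha g_\alpha^{xy})$. Define

$$\Delta_\rho(y|x)=\sum_\alpha\rho\log\mathbb E_{p_x}\exp(g^{xy}_\alpha/\rho),\qquad \Delta_\infty(y|x)=\sum_\alpha\mathbb E_{p_x}g_\alpha^{xy}.\tag{3}$$

We call $x$ *$\rho$-stable* if $\Delta_\rho(y|x)\le0$ for all $y$. It is *strictly* $\rho$-stable if the inequality is strict for all $y\ne x$.

By the power mean inequality, $\Delta_\rho$ is nonincreasing in $\rho$. In a tree model $\Delta_\rho(\cdot|x)$ is a sum of one term per block, so stability need only be tested against changes within one block.

**Theorem 3.1.** *In a tree model:*

*(i) For $0<\rho<\infty$, some fixed point of (2) decodes to $x$ if and only if $x$ is strictly $\rho$-stable.*

*(ii) $x$ is a fixed point of EM, meaning that it maximizes $y\mapsto\mathbb E_{p_x}\log w(a,y)$, if and only if it is $\infty$-stable.*

*(iii) If $y$ differs from $x$ only within one block, then $\Delta_1(y|x)=Q(y)-Q(x)$.*

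*Proof.* (i) At a fixed point that decodes to $x$, each message from $j\in B$ to $i\in A$ is proportional to $\psi_{ij}(\cdot,x_j)$. These messages determine all the others.

Inside $A$, the equations are those of sum-product on a forest. Hence $\psi_im_{\sim i}$ is proportional to the marginal of $p_x$ at $i$, and the message from $i\in A$ to $j\in B$ is proportional to $[\mathbb E_{p_x}\exp(g^{xy}_{ij}/\rho)]^\rho$ as a function of $y_j$. Inside $B$, the equations are then those of max-product on a forest for the function $\exp\Delta_\rho(\cdot|x)$, so the $\psi_jm_{\sim j}$ are proportional to its max-marginals.

The resulting messages form a fixed point that decodes to $x$ exactly when every max-marginal has unique maximizer $x_j$. This holds exactly when $x$ is the unique maximizer of $\Delta_\rho(\cdot|x)$. Since $\Delta_\rho(x|x)=0$, this is strict stability.

(ii) This is the definition of $\Delta_\infty$.

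(iii) Since $G$ is a tree, the edges leaving a block end in distinct components of $G_A$. The nonconstant functions $g_\alpha^{xy}$ are therefore independent under $p_x$, and $Z(y)/Z(x)=\prod_\alpha\mathbb E_{p_x}\exp g_\alpha^{xy}$. □

In particular, a global optimum is $\rho$-stable for all $\rho\ge1$. We can now state the threshold, which is proved in Sections 5 to 7.

**Theorem 3.2.** *Consider tree models with at most $q$ states per variable.*

*(i) Given rationals $\rho\in(1,2]$ and $\epsilon\in(0,1]$, one can compute in time $(N/(\epsilon(\rho-1)))^{O(q^2)}$ a configuration $\hat x$ that satisfies $Q(\hat x)\ge\max Q-\epsilon$ and is $\rho'$-stable for every $\rho'\in[\rho,\infty]$. Stability is strict unless $w(\cdot,y)=w(\cdot,\hat x)$ for some $y\neq\hat x$.*

*(ii) For $q\ge9$, finding a $1$-stable configuration is PLS-complete. For every fixed rational $\lambda\in(0,1)$, this holds on hidden Markov chains that have one fixed transition matrix, have all potentials in $[1-\lambda,1+\lambda]$, and in which every $1$-stable configuration is strictly $1$-stable.*

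*(iii) For every fixed rational $\rho\in(0,1)$, it is NP-hard to distinguish models with a strictly $\rho$-stable configuration from models with no $\rho$-stable configuration. This holds on trees with $q=2$ and on hidden Markov chains with $q=4$.*

## 4 A POSTERIOR-SENSITIVE APPROXIMATION SCHEME

This section applies beyond trees. The *boundary* of a set $U$ of factors consists of the variables that occur both in $U$ and outside it. A model has *width* at most $W$ if:

- every factor has at most $W$ entries; and
- the factors are the leaves of a given rooted binary tree, and the set of factors below each node has a boundary with at most $W$ joint states.

A tree decomposition of width $t$ gives $W\le q^{t+1}$. In particular, tree models have $W\le q^2$.

Let $\varphi(t)=(1-e^{-|t|})^2$. The function $\sqrt\varphi$ is subadditive, and

$$\varphi(t_1+\dots+t_k)\le k\sum_l\varphi(t_l),\qquad \tfrac14\min(t^2,1)\le\varphi(t)\le1.\tag{4}$$

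We compare configurations by

$$D(x,y)=\sum_\alpha\mathbb E\,\varphi\big(g_\alpha^{xy}(a)-g_\alpha^{xy}(b)\big),\qquad a\sim p_x,\ b\sim p_y\text{ independent}.\tag{5}$$

This is a symmetric function with rational values in $[0,n]$. It is small when each factor changes by a nearly constant multiple on the states that the two posteriors consider likely.

**Theorem 4.1.** *Given a model of width at most $W$ and a rational $\gamma\in(0,1]$, one can compute in time $(N/\gamma)^{O(W)}$ a configuration $\hat x$ such that*

$$Q(y)\le Q(\hat x)+\gamma D(\hat x,y)\qquad\text{for all }y.\tag{6}$$

Taking $\gamma=\epsilon/n$ recovers an FPTAS. However, (6) is much stronger, since its error is exponentially small whenever $D(\hat x,y)$ is. The inequality has the form of the variational principles of Ekeland (1974) and Borwein and Preiss (1987), which are existence statements.

We first relate $D$ to the Hellinger distance $h$, defined by $h^2(P,P')=\sum_s(\sqrt{P(s)}-\sqrt{P'(s)})^2$. Recall that $h$ is a metric, bounds total variation distance from above, and does not increase under marginalization.

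**Lemma 4.2.** *If $P'\propto Pe^{g}$, and $a\sim P$ and $b\sim P'$ are independent, then*

$$\tfrac12h^2(P,P')\le\mathbb E\,\varphi(g(a)-g(b))\le8h^2(P,P').$$

*Consequently $h^2(p_x,p_y)\le2nD(x,y)$.*

*Proof.* Let $c=\sum\sqrt{PP'}=1-h^2/2$, so that $h^2/2\le1-c^2\le h^2$. For each unordered pair $\{a,b\}$ put $t=|g(a)-g(b)|$ and $M=\max\{P(a)P'(b),P(b)P'(a)\}$. Lagrange's identity gives

$$1-c^2=\sum_{\{a,b\}}\Big(\sqrt{P(a)P'(b)}-\sqrt{P(b)P'(a)}\Big)^2=\sum_{\{a,b\}}M\varphi(t/2).$$

The expectation in the lemma lies between $\sum M\varphi(t)$ and $2\sum M\varphi(t)$, and $\varphi(t/2)\le\varphi(t)\le4\varphi(t/2)$. This proves the first claim. For the second, take $g=\sum_\alpha g_\alpha^{xy}$ and use (4). □

### 4.1 SMALL STEPS DO NOT ACCUMULATE

The bound in the next lemma does not depend on the number of steps. The reason is that each factor has few possible settings, and it suffices to account for each setting when it first appears.

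**Lemma 4.3.** *Let $K=2^{18}(nW)^7$. If $D(x^t,x^{t+1})\le\delta$ for all $0\le t<T$, then $D(x^0,x^T)\le K\delta$.*

*Proof.* Put $m=nW$, $K_0=1800m^5$ and $\delta_0=1/(128nK_0)$. If $\delta>\delta_0$, then $K\delta\ge n$ and there is nothing to prove. For $\delta\le\delta_0$ we show by induction on $T$ that $D(x^0,x^T)\le K_0\delta$. The case $T\le1$ is clear.

Write $p_t=p_{x^t}$ and $\mathbb E_t$ for its expectation. For $s<t\le T$, the induction hypothesis and Lemma 4.2 give

$$h(p_s,p_t)\le h(p_s,p_{t-1})+h(p_{t-1},p_t)\le2\sqrt{2nK_0\delta}\le\tfrac14.\tag{7}$$

*First appearances.* The *setting* of a factor is the joint value of its max variables. Whenever the step from $x^t$ to $x^{t+1}$ gives a factor $\alpha$ a setting it has not had before, record the function $g_\alpha^{x^tx^{t+1}}$. At most $m$ functions are recorded. Call them $f_1,f_2,\dots$, with steps $t_1\le t_2\le\cdots$. Averaging over $b$ in (5) shows that, after subtracting a suitable constant from each $f_k$,

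$$\mathbb E_{t_k}\varphi(f_k)\le\delta.\tag{8}$$

Trace any setting back to the one it replaced at its first appearance, and repeat until the initial setting is reached. This writes $g_\alpha^{x^0x^t}$ as a constant plus a sum of at most $W$ distinct functions $f_k$, all recorded for $\alpha$ and all with $t_k<t$. Hence

$$p_t\propto p_0\exp\Big(\sum_{k\in S_t}f_k\Big)\quad\text{for some }S_t\subseteq\{k:t_k<t\}.\tag{9}$$

*Transfer to $p_0$.* Let $L_k=\{a:|f_l(a)|\le1/m\text{ for all }l<k\}$. We show by induction on $k$ that

$$p_0(L_k^c)\le60(k-1)m^2\delta.$$

The right side is at most $1/4$, and the claim is trivial for $k=1$. If it holds for $k$, then $p_{t_k}(L_k)\ge1/2$ by (7). By (9), the ratio $p_0/p_{t_k}$ varies by a factor of at most $e^2$ over $L_k$. Its minimum there is at most $p_0(L_k)/p_{t_k}(L_k)\le2$, so $p_0\le15p_{t_k}$ on $L_k$. By (8),

$$\mathbb E_0[\varphi(f_k)\mathbf 1_{L_k}]\le15\delta.$$

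On $L_k\setminus L_{k+1}$ we have $\varphi(f_k)\ge1/(4m^2)$. This set therefore has $p_0$-probability at most $60m^2\delta$, which completes the induction on $k$.

The last two displays give $\mathbb E_0\varphi(f_k)\le75m^3\delta$ for every $k$.

*The two endpoints.* Fix $\alpha$ and let $g=g_\alpha^{x^0x^T}$. By (4), there is a constant $c$ with

$$\mathbb E_0\varphi(g-c)\le\sigma:=75W^2m^3\delta.$$

The same argument applied to the reversed sequence gives a constant $c'$ with $\mathbb E_T\varphi(g-c')\le\sigma$.

Integrate $\varphi(c-c')\le2\varphi(g-c)+2\varphi(g-c')$ against $\min(p_0,p_T)$, whose mass is at least $3/4$ by (7). This yields $\varphi(c-c')\le6\sigma$. By (4), the term of $\alpha$ in $D(x^0,x^T)$ is at most $3(\sigma+6\sigma+\sigma)$. Summing over $\alpha$ gives $D(x^0,x^T)\le24n\sigma\le K_0\delta$. □

### 4.2 OPTIMIZING OVER A BALL

We next optimize near a given configuration, with an error proportional to the radius. We prune lists of messages as de Campos (2011) does. To reach exponentially small errors with short lists, we measure each message relative to its value at the center, and we choose representatives so that the first-order loss is negligible.

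**Lemma 4.4.** *Given $x$ and rationals $R>0$ and $\eta\in(0,1]$, one can compute $y^*$ with*

$$D(x,y^*)\le2R,\qquad Q(y^*)\ge\max\{Q(y):D(x,y)\le R\}-\eta R.$$

*The time is $(N/\eta)^{O(W)}$ times a polynomial in the bit length of $R$.*

*Proof.* Put $\kappa=\eta/(40Wn^2)$ and $\zeta=\eta R/(2n)$. Divide $[0,\infty)$ into *cells*: the point $0$ and the intervals $[(1+\kappa)^l,(1+\kappa)^{l+1})$ for $l\in\mathbb Z$. Write

$$D(x,y)=\sum_\alpha\mathbb E_{b\sim p_y}\chi_\alpha^y(b),\qquad\chi^y_\alpha(b)=\mathbb E_{a\sim p_x}\varphi\big(g^{xy}_\alpha(a)-g^{xy}_\alpha(b)\big).$$

For fixed $x$, the quantity $\chi^y_\alpha(b)$ depends only on the variables of $\alpha$.

*The algorithm.* Let $U$ be the set of factors below a node of the binary tree. Let $s$ range over the joint states of the sum variables in its boundary, with a single state if there are none. Let $P$ be the law of $s$ under $p_x$, and let $s^*$ be a mode of $P$.

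For an assignment $y$ of the max variables of $U$, let $M_y(s)$ be the sum of $\prod_{\alpha\in U}\psi_\alpha$ over the non-boundary sum variables of $U$. Define

$$u_y(s)=\log\frac{M_y(s)}{M_x(s)},\qquad t_y(s)=u_y(s)-u_y(s^*),\qquad\pi_y(s)=\mathbb E_{p_y}\Big[\sum_{\alpha\in U}\chi^y_\alpha\ \Big|\ s\Big].$$

By conditional independence, $\pi_y$ does not depend on the values of max variables that do not occur in $U$.

The *signature* of $y$ consists of its values on the boundary and, for each $s$, the sign of $t_y(s)$, the cell of $e^{|t_y(s)|}-1$, and the cell of $\pi_y(s)$. These last two numbers are rationals of bit length polynomial in $N$, so there are $(N/\eta)^{O(W)}$ signatures.

At each leaf, list all assignments. At each internal node, form all consistent unions of one entry from each child's list. For each signature, retain one entry that maximizes $\mathbb E_Pu_y$ to within $\zeta$. At the root, output the entry with the largest $Z$ among those with $D(x,y)\le2R$. All quantities are computed by exact sum-inference and approximate logarithms, within the stated time.

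*One replacement.* Let $y$ be a full configuration and $d=D(x,y)$. Suppose its restriction to $U$ is one of the unions formed at $U$. Replace that restriction by the retained entry of the same signature, and call the result $y'$. We claim that

$$D(x,y')\le e^{3\kappa}d,\qquad Q(y')\ge Q(y)-\zeta-10\kappa Wnd.\tag{10}$$

If $0\le t\le t'$ and $e^{t'}-1\le(1+\kappa)(e^t-1)$, then $t'-t\le\kappa(1-e^{-t})$. Equality of signatures therefore gives

$$|t_{y'}(s)-t_y(s)|\le\kappa\sqrt{\varphi(t_y(s))}\le\kappa.\tag{11}$$

The replacement reweights the joint law of the sum variables that occur outside $U$ by $\exp(t_{y'}(s)-t_y(s))$, up to normalization. Each probability thus grows by a factor of at most $e^{2\kappa}$. The functions $\chi_\alpha$ for $\alpha\notin U$ are unchanged, and $\pi_{y'}\le(1+\kappa)\pi_y$. This proves the first part of (10).

For the second part, let $P'$ be the law of $s$ under $p_y$. By Jensen's inequality, the choice of the retained entry, and (11),

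$$\begin{aligned}
Q(y')-Q(y)&=\log\mathbb E_{P'}e^{u_{y'}-u_y}\\
&\ge\mathbb E_P[u_{y'}-u_y]+\sum_s(P'(s)-P(s))(t_{y'}(s)-t_y(s))\\
&\ge-\zeta-\kappa\sum_s|P'(s)-P(s)|\sqrt{\varphi(t_y(s))}.
\end{aligned}\tag{12}$$

To bound the last sum, put $\mu=\min(P,P')$, $h=h(P,P')$ and $\Sigma=\sum_s\mu(s)\varphi(t_y(s))$. Lemma 4.2 gives $h^2\le2nd$. We show that $\Sigma\le8Wnd$.

Draw $a\sim p_x$ and $b\sim p_y$ independently, and let $X=\sum_{\alpha\in U}(g_\alpha^{xy}(a)-g_\alpha^{xy}(b))$. By (4), $\mathbb E\varphi(X)\le nd$. Conditioning on the boundary states $s$ of $a$ and $s'$ of $b$ gives

$$e^{u_y(s)-u_y(s')}=\mathbb E[e^X\mid s,s']\ge1-\mathbb E\big[\sqrt{\varphi(X)}\mid s,s'\big].$$

When $u_y(s)\le u_y(s')$, this implies $\varphi(u_y(s)-u_y(s'))\le\mathbb E[\varphi(X)\mid s,s']$. Apply this to each pair of distinct states containing $s^*$, in the appropriate order. Since $\mu(s)\mu(s')\le P(s)P'(s')$, summation gives $\mu(s^*)\Sigma\le nd$.

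If $\mu(s^*)\ge1/(4W)$, then $\Sigma\le4Wnd$. Otherwise $P'(s^*)<1/(4W)$ while $P(s^*)\ge1/W$, so $h^2\ge1/(4W)$ and $\Sigma\le1\le4Wh^2\le8Wnd$.

Finally,

$$|P-P'|=2\sqrt\mu\,|\sqrt P-\sqrt{P'}|+(\sqrt P-\sqrt{P'})^2.$$

By Cauchy–Schwarz, the last sum in (12) is at most $2h\sqrt\Sigma+h^2\le10Wnd$. This proves (10).

*All replacements.* Start from a maximizer of $Q$ subject to $D(x,y)\le R$, and make one replacement at each internal node, from the leaves upward. A replacement at $U$ changes no variable that occurs outside $U$. So when a node is reached, the current restriction is one of the unions formed there.

There are fewer than $n$ replacements. By (10), the distance from $x$ never exceeds $e^{3\kappa n}R\le2R$, and the total loss is at most $n(\zeta+20\kappa WnR)=\eta R$. The final configuration is in the root list. □

### 4.3 SHRINKING THE RADIUS

We now optimize over balls of decreasing radius. By Lemma 4.3, later iterates never leave a ball that has already been searched.

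*Proof of Theorem 4.1.* Let $\eta=\gamma/(8K^2)$ and $R_l=n(2K)^{-l}$. The values $Z(x)$ are rationals of polynomial bit length. We can therefore choose $L\ge1$, polynomial in $N$, such that any two distinct values of $Q$ differ by more than $2\eta R_L$.

Start from any $x$ and run stages $l=0,\dots,L$. In stage $l$, apply Lemma 4.4 with center $x$ and radius $R_l$. If $Z(y^*)\ge(1+\eta R_l)Z(x)$, move to $y^*$ and repeat. Otherwise end the stage and call the current configuration $x^{(l)}$. The output is $\hat x=x^{(L)}$.

The stopping rule gives

$$Q(y)\le Q(x^{(l)})+2\eta R_l\qquad\text{whenever }D(x^{(l)},y)\le R_l.\tag{13}$$

*Running time.* Each move in stage $l$ gains at least $\eta R_l/2$. In stage $0$ the ball contains every configuration, so there are at most three moves.

Every move after stage $l$ has length at most $2R_{l+1}=R_l/K$. By Lemma 4.3, all later iterates lie within $R_l$ of $x^{(l)}$. By (13), they gain at most $2\eta R_l=4K\eta R_{l+1}$ in total. Stage $l+1$ therefore has at most $8K$ moves, which gives the time bound.

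*Accuracy.* Fix $y$ and put $d=D(\hat x,y)$. Let $l\le L$ be the largest index with $d\le R_{l+1}$, or $l=0$ if there is none. Then $D(x^{(l)},y)\le R_l$. This is trivial for $l=0$. Otherwise it follows from Lemma 4.3, applied to the iterates from $x^{(l)}$ to $\hat x$ followed by $y$.

By (13), $Q(y)-Q(\hat x)\le2\eta R_l$. If $l=L$, the choice of $L$ gives $Q(y)\le Q(\hat x)$. If $l<L$, then $d>R_{l+2}$, and $2\eta R_l=\gamma R_{l+2}<\gamma d$. □

## 5 WEIGHTS ABOVE ONE AND EM

On a tree, raising the weight above one creates slack proportional to $D$, which absorbs the error in (6).

**Lemma 5.1.** *In a tree model, if $1<\rho\le2$ and $y$ differs from $x$ only within one block, then*

$$\Delta_\rho(y|x)\le Q(y)-Q(x)-\frac{\rho-1}{8}D(x,y).$$

*Proof.* For each edge $\alpha$ leaving the block, let $P_\alpha$ and $P'_\alpha$ be the marginals of $p_x$ and $p_y$ at its endpoint in $A$. These endpoints lie in distinct components of $G_A$, so $P'_\alpha\propto P_\alpha\exp g_\alpha^{xy}$. All other functions $g_\alpha^{xy}$ are constant. With $\beta=1/\rho$, Theorem 3.1(iii) gives

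$$\Delta_\rho(y|x)=Q(y)-Q(x)+\sum_\alpha\rho\log\sum_sP_\alpha(s)^{1-\beta}P'_\alpha(s)^\beta.$$

Since $\beta\ge1/2$, the weighted AM–GM inequality gives

$$P^{1-\beta}P'^{\,\beta}\le2(1-\beta)\sqrt{PP'}+(2\beta-1)P'.$$

Each inner sum is therefore at most $1-(1-\beta)h^2(P_\alpha,P'_\alpha)$, and each term is at most $-(\rho-1)h^2(P_\alpha,P'_\alpha)$. Lemma 4.2 gives $D(x,y)\le8\sum_\alpha h^2(P_\alpha,P'_\alpha)$. □

*Proof of Theorem 3.2(i).* Apply Theorem 4.1 with $\gamma=\min\{(\rho-1)/16,\ \epsilon/n\}$. Since $D\le n$, we have $Q(\hat x)\ge\max Q-\epsilon$. If $y$ differs from $\hat x$ within one block and $\rho'\ge\rho$, then

$$\Delta_{\rho'}(y|\hat x)\le\Delta_\rho(y|\hat x)\le-\frac{\rho-1}{16}D(\hat x,y)\le0.$$

If the left side is zero, then $D(\hat x,y)=0$. In that case every $g_\alpha^{\hat xy}$ is constant and these constants sum to zero, so $w(\cdot,y)=w(\cdot,\hat x)$. □

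The output is always an exact fixed point of EM. When it is strictly stable, the proof of Theorem 3.1 gives the fixed point messages for each finite $\rho'\ge\rho$ in closed form.

## 6 THE BETHE WEIGHT

At $\rho=1$ the slack disappears. By Theorem 3.1, an improving change within a block can be found by max-product, so the search problem is in PLS. On a hidden Markov chain, the $1$-stable configurations are exactly the local maxima of $Q$ under changes of one variable.

We prove hardness in two steps. The first uses two copies of a circuit, a device from Krentel (1990) and Schäffer and Yannakakis (1991). It packs the gate constraints into the digits of one number, as in reductions to subset sum.

**Lemma 6.1.** *It is PLS-hard to find a local maximum, under changes of one variable, of*

$$f(z,x)=c_z+\sum_j\ell_{zj}(x_j)-2\sum_{i<j}v_{zi}(x_i)v_{zj}(x_j),\qquad z\in\{0,1\},\ x_j\in\{0,1,2\},\tag{14}$$

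*where $c,\ell,v$ are integer tables. This holds even when configurations that differ in one variable always have different values.*

*Proof.* From an instance of FLIP, build a circuit of two-input NAND gates that computes both $C(u)\in[0,2^m)$ and a string $S(u)$. Here $S(u)$ is a better neighbor of $u$ if there is one, and is $u$ otherwise. Number the inputs and gates $1,\dots,k$ in topological order. Let $s(j)$ be the node that computes bit $j$ of $S(u)$.

Take two copies $x^0,x^1\in\{0,1,2\}^k$. A label $t$ represents the bit $\langle t\rangle=\mathbf 1[t<2]$. Define residuals in $[-2,2]$ by

$$r^z_j=\begin{cases}x^z_j-\langle x^z_{j'}\rangle-\langle x^z_{j''}\rangle&\text{if $j$ is a gate with arguments }j',j'',\\ x^z_j-2+2\langle x^{1-z}_{s(j)}\rangle&\text{if $j$ is an input.}\end{cases}$$

A zero residual implies that the gate is correct, or that the input equals the corresponding output of the other copy. Each $r_j^z$ can be made zero by changing $x_j^z$ alone.

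Let $C_z(x)$ be the number represented by the value outputs of copy $z$, and put

$$\Lambda_z=\sum_{\text{gates }j}10^{2k+m-j}\,r^z_j+\sum_{j=1}^k10^{k-j}\,r_j^{1-z},\qquad f_0(z,x)=10^{2k}C_z(x)-\Lambda_z^2.$$

Let $(z,x)$ be a local maximum of $f_0$. Suppose some residual in $\Lambda_z$ is nonzero, and take the one with the largest coefficient $M$. The coefficients are distinct powers of ten, so $|\Lambda_z|\ge7M/9$. Change the corresponding variable to make this residual zero. No residual with a larger coefficient in $\Lambda_z$ involves that variable, so afterwards $|\Lambda_z|\le2M/9$. Thus $\Lambda_z^2$ falls by more than $M^2/2$.

If the variable is in copy $1-z$, then $C_z$ is unchanged. If it is in copy $z$, then $M\ge10^{k+m}$, and the first term of $f_0$ falls by less than $10^{2k}2^m\le M^2/2$. Either way $f_0$ increases, which is a contradiction.

So copy $z$ evaluates the circuit correctly on some input $u$, and copy $1-z$ evaluates it correctly on $S(u)$. We have $\Lambda_z=0$. The first sum in $\Lambda_{1-z}$ also vanishes, so $\Lambda_{1-z}^2<10^{2k}$. If $C(S(u))>C(u)$, flipping $z$ would increase $f_0$. Hence $u$ solves FLIP.

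Now let $f=9f_0+z+\sum_j(x^0_j+x^1_j)$. A change of one variable changes $f$ modulo $9$, and it increases $f$ whenever it increases $f_0$. Both $3\Lambda_z$ and $C_z$ are sums of integer functions of single variables. Expanding the square puts $f$ in the form (14). □

The second step realizes (14) with positive potentials. Following the idea of Turakainen (1969) for stochastic automata, we add a small signed term to a constant one.

*Proof of Theorem 3.2(ii).* Let (14) have variables $z,x_1,\dots,x_d$. For each of the four indices $r=(z',\pm)$ with $z'\in\{0,1\}$, define

$$t_{rj}(x_j)=1\pm\varepsilon v_{z'j}(x_j)-\tfrac{\varepsilon^2}{2}\ell_{z'j}(x_j),\qquad k_r(z)=\tfrac12\mathbf 1[z=z']\big(1-\tfrac{\varepsilon^2}{2}c_z\big).$$

Expanding in powers of $\varepsilon$ gives

$$Y(z,x):=\sum_rk_r(z)\prod_jt_{rj}(x_j)=1-\tfrac{\varepsilon^2}{2}f(z,x)+\text{terms of degree at least }4.$$

The absolute values of the coefficients sum to at most $2^{\mathrm{poly}}$. We can therefore choose $\varepsilon$ of polynomial bit length so that the remainder is always smaller than $\varepsilon^2/4$ in absolute value. A strictly larger value of $f$ then gives a strictly smaller value of $Y$.

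Build a chain with sum nodes $0,\dots,d$ and max leaves $z,x_1,\dots,x_d$. The nine hidden states are $\bot$ and the pairs $(r,\sigma)$ with $\sigma=\pm1$. Let $\xi_r$ be the vector equal to $\sigma$ at $(r,\sigma)$ and zero elsewhere. Use the transition matrix

$$\Psi=\mathbf 1\mathbf 1^{\top}+\lambda\sum_r\xi_r\xi_r^\top,$$

and put the unary potential $\omega=\mathbf 1+\lambda\sum_r\xi_r$ on sum node $d$. The leaf potentials are

$$\psi_0(\cdot,z)=\mathbf 1-\lambda\sum_rk_r(z)\xi_r,\qquad\psi_j((r,\sigma),x_j)=t_{rj}(x_j),\qquad\psi_j(\bot,x_j)=9-2\sum_rt_{rj}(x_j).$$

After reducing $\varepsilon$ if necessary, all entries lie in $[1-\lambda,1+\lambda]$.

The matrix $E_j=\operatorname{diag}\psi_j(\cdot,x_j)$ satisfies

$$\mathbf 1^\top E_j\mathbf 1=9,\qquad\mathbf 1^\top E_j\xi_r=0,\qquad\xi_r^\top E_j\xi_{r'}=2t_{rj}(x_j)\mathbf 1[r=r'].$$

It follows that

$$Z(z,x)=\psi_0(\cdot,z)^\top\Psi E_1\Psi E_2\cdots\Psi E_d\,\omega=9^{d+1}-\lambda(2\lambda)^{d+1}Y(z,x).$$

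Thus $Z$ and $f$ order every pair of neighbors in the same way, with no ties. Lemma 6.1 completes the proof. □

Unless PLS has polynomial algorithms, no schedule, damping or initialization makes mixed message passing at the Bethe weight reach a decodable fixed point in polynomial time on all chains. The obstruction also applies to methods that seek a local maximum of the free energy directly.

**Corollary 6.2.** *Finding a local maximum of the truncated Bethe free energy $F_1$ is PLS-hard on the same chains.*

*Proof.* On a chain, $F_1=F_{sum}-\sum_{j\in B}H_j$, where $F_{sum}$ is the exact, concave sum-inference free energy of a tree (Wainwright and Jordan, 2008). For distributions $\nu=(\nu_j)_{j\in B}$, set

$$J(\tau,\nu)=F_{sum}(\tau)+\sum_{j\in B}\mathbb E_{\tau_j}\log\nu_j.$$

Then $J(\tau,\nu)\le F_1(\tau)$, with equality when $\nu_j=\tau_j$ for all $j$. The concave function $J(\cdot,\nu)$ is uniquely maximized by the marginals $\tau(\nu)$ of the distribution proportional to $w(a,x)\prod_j\nu_j(x_j)$. These depend continuously on $\nu$. The maximum is $\log\tilde Z(\nu)$, where $\tilde Z(\nu)=\sum_xZ(x)\prod_j\nu_j(x_j)$.

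Let $\tau$ be a local maximum of $F_1$, and put $\nu_j=\tau_j$. Then $\tau$ is a local maximum of $J(\cdot,\nu)$, so $\tau=\tau(\nu)$. For $\nu'$ near $\nu$,

$$\log\tilde Z(\nu')\le F_1(\tau(\nu'))\le F_1(\tau)=\log\tilde Z(\nu).$$

The function $\tilde Z$ is affine in each $\nu_j$, and hence harmonic on every face of the product of simplices. By the maximum principle, it is constant on the face whose relative interior contains $\nu$. Neighboring configurations have different values, so this face is a vertex. Local maximality along the edges at that vertex makes it a local maximum of $Z$. □

## 7 WEIGHTS BELOW ONE

For $\rho<1$, a max node can be unstable under both of its labels. We use such nodes to forbid intervals of posterior values.

*Proof of Theorem 3.2(iii).* We reduce from SUBSET PRODUCT, which is NP-complete (Garey and Johnson, 1979). Given integers $t_1,\dots,t_k\ge2$ and $T$, it asks whether some subset of the $t_i$ has product $T$. Let $\Pi=\prod_it_i$, and assume $1\le T\le\Pi$.

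Put $\beta=1/\rho>1$. All variables will be binary, all max nodes will be leaves, and all unary potentials will equal one. A leaf is then stable exactly when $\mathbb E_{p_x}r^\beta\le1$, where $r$ is the ratio by which flipping it multiplies its edge potential.

**Selecting a subset.** Choose an integer $\ell$ of polynomial size with $2^\ell>2^{\beta+2}\Pi$. Take a central sum node $a_0$ joined to sum nodes $a_1,\dots,a_k$ by potentials $\psi_{0i}(a_0,a_i)$ with

$$\psi_{0i}(0,\cdot)=1,\qquad\psi_{0i}(1,0)=\frac{2^\ell-t_i}{2^\ell-1},\qquad\psi_{0i}(1,1)=\frac{2^\ell t_i-1}{2^\ell-1}.$$

These entries lie in $[1/2,2t_i]$. Attach $\ell$ max leaves to each $a_i$, $i\ge1$, with potential $2$ for agreement and $1$ for disagreement.

Suppose such a leaf disagrees with $a_i$ with posterior probability $\delta$. It is stable exactly when $(1-\delta)2^{-\beta}+\delta2^\beta\le1$, that is, when $\delta\le1/(2^\beta+1)$. This bound is below $1/2$, so in a stable configuration all leaves at $a_i$ have the same label $\sigma_i$. Conversely, if they have the same label, the odds of disagreement are at most $4t_i2^{-\ell}<2^{-\beta}$, and they are all strictly stable.

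Summing out $a_i$ then multiplies the odds of $a_0=1$ by exactly $t_i^{\sigma_i}$. Write $\Omega=\prod_it_i^{\sigma_i}\in[1,\Pi]$.

**Testing the product.** Choose an integer $L$ of polynomial bit length with $L^{\beta-1}\ge2\Pi$. Let $\Gamma(o)=(1+oL^\beta)/(1+o)$, which is strictly increasing. A *detector* with threshold $\vartheta>0$ is a max leaf at $a_0$ with

$$\psi(a_0,0)=1,\qquad\psi(a_0,1)=\Gamma(\vartheta)^{-\rho}L^{a_0}.$$

Let $o$ be the posterior odds of $a_0=1$. For a detector with label $0$, we have $\mathbb Er^\beta=\Gamma(o)/\Gamma(\vartheta)$. With label $1$, we have $\mathbb Er^\beta=\Gamma(\vartheta)/\Gamma(oL^{-\beta})$. So label $0$ is stable exactly when $o\le\vartheta$, and label $1$ exactly when $o\ge\vartheta L^\beta$.

Attach two detectors, with thresholds

$$\vartheta_1=(T-\tfrac12)L^{1-\beta},\qquad\vartheta_2=(T+\tfrac12)L.$$

If $j$ of them have label $1$, then $o=\Omega L^j$. The first cannot be stable with label $0$, since $o\ge1$ and $\vartheta_1\le1/2$. The second cannot be stable with label $1$, since $o\le\Pi L^2\le\vartheta_2L^\beta/2$.

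In the remaining case $o=\Omega L$, and both are stable exactly when $T-\frac12\le\Omega\le T+\frac12$. A stable configuration therefore exists exactly when some subset has product $T$, and it is then strictly stable.

Rounding the detector potentials to polynomially many bits moves the two numbers $T\pm\frac12$ by less than $1/4$. This preserves the argument. In a yes instance, some configuration has $\mathbb Er^\beta\le1-2^{-\mathrm{poly}}$ at every leaf. In a no instance, every configuration has a leaf with $\mathbb Er^\beta\ge1+2^{-\mathrm{poly}}$.

**Conversion to a chain.** List the leaves group by group, with the detectors as the last group. Give each leaf its own sum node with four states $(a_0,a_i)$, where the second coordinate is unused for the detectors. Use zero–one transitions that preserve $a_0$ everywhere and preserve the second coordinate within each group. Put $\psi_{0i}$ on the first sum node of group $i$.

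This leaves every value $\mathbb Er^\beta$ unchanged. Replacing the zeros by a small enough positive rational of polynomial bit length preserves the margins above. □

## 8 CONCLUSION

On trees with a bounded number of states, the Bethe weight is a sharp computational threshold for variational marginal MAP. Below it, the existence of a decodable fixed point is NP-hard. At it, finding one is PLS-complete. Above it, an exactly stable and nearly optimal configuration can be found in time polynomial in the input size and $1/(\rho-1)$.

These are worst-case results. The algorithm has a large polynomial running time, and it gives no bound on the number of iterations taken by EM or message passing themselves. The hard instances at $\rho=1$ have exponentially small gaps between objective values, and the FPTAS rules out hardness with inverse-polynomial gaps. The lower bounds for message passing do not cover fixed points with tied maximizers.

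Open questions include the least number of hidden states for which the Bethe case is hard, and whether (6) can be achieved with $h^2(p_{\hat x},p_y)$ in place of $D(\hat x,y)$. The latter would give exact EM fixed points for all models of bounded treewidth and cardinality.
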